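# Critical windows for the relative controllability of linear difference equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relatively controllable linear difference equation with $N$ delays can follow any prescribed trajectory on a sufficiently short time window. We study the supremum $\varepsilon_*$ of the lengths of such windows. For $N\ge3$ and almost every delay vector, we realize every sufficiently small positive rational combination of the delays as the length $\varepsilon_*$ of a multi-input system. For that system, the nearby rationally independent delays at which the same formula holds form a nowhere dense set of positive measure, so $\varepsilon_*$ is not a semialgebraic function of the delays. Conversely, a finite $\varepsilon_*$ is always a rational combination of the delays. It is an integer combination when $N=2$, and also for a residual set of delays for each $N$. Even with two fixed delays, the coefficients of this combination can be exponentially large in the dimension.

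**Notations.** We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$ and $\mathbb T=\mathbb R/\mathbb Z$. Arcs of $\mathbb T$ are closed, $|I|$ is the length of an arc or interval, $\|s\|$ is the distance from $s$ to $\mathbb Z$, and $|g|_\infty=\sup|g|$. A vector is *independent* if its components are linearly independent over $\mathbb Q$. For $\Lambda\in(0,+\infty)^N$, we set $\Gamma_\Lambda=\Lambda\cdot\mathbb Z^N$, and $\delta(\Lambda)$ is the smallest distance between two of the numbers $0,\Lambda_1,\dots,\Lambda_N$.

## 1 Introduction

This paper asks for how long one can prescribe the state of the system
$$\Sigma(A,B,\Lambda):\qquad x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+Bu(t),\tag{1.1}$$
where $x(t)\in\mathbb C^d$, $u(t)\in\mathbb C^m$, $A=(A_1,\dots,A_N)$, and $\Lambda\in(0,+\infty)^N$.

The question comes from the work of Mazanti [15] on relative controllability, the possibility of prescribing the single value $x(T)$. By [15, Theorem 3.1], this is equivalent to a Kalman-type rank condition, and also to the possibility of prescribing $x$ on $[T,T+\varepsilon]$ for all small $\varepsilon$. The proof takes $\varepsilon$ below the smallest gap between the numbers $\Lambda\cdot\mathbf n\le T$, $\mathbf n\in\mathbb N^N$. We call the best possible bound on $\varepsilon$ the *critical length* $\varepsilon_*$.

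The theory in [15] is finite and insensitive to fine arithmetic. All independent delay vectors behave alike [15, Theorem 4.5]. The minimal controllability time is at most $(d-1)\Lambda_{\max}$ [15, Theorem 5.4], so for fixed delays it is an integer combination of them with coefficients $O(d)$.

Later work treats the length $\varepsilon=\Lambda_{\max}$, which corresponds to approximate and exact controllability. Explicit criteria for commensurable delays, and for $N=d=2$ and $m=1$, are given in [2]. Frequency criteria for general systems are proved in [1] for approximate controllability and in [4] for exact controllability in $L^1$. For commensurable delays, $\varepsilon_*$ reduces to a minimal index of a polynomial matrix in the sense of Forney [3]. We know of no published result on its possible values for incommensurable delays.

We show by examples that the finite theory does not extend to $\varepsilon_*$. With three or more Diophantine delays, every rational combination of the delays in $(0,\delta(\Lambda))$ is a critical length, and $\varepsilon_*$ need not be semialgebraic in $\Lambda$ (Theorem 4.2 and Corollary 4.6). This is sharp in three respects: finite critical lengths are always rational combinations, two delays give only integer combinations, and so does a residual set of delay vectors (Theorem 5.1). With two delays, the integer coefficients can be exponential in $d$ (Theorem 6.1). Our examples have many inputs, and we do not discuss what happens at $\varepsilon=\varepsilon_*$.

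The arithmetic behind these results is known from discrepancy theory. For two delays it is Kesten's theorem [11]. For more delays it is the bounded displacement of cut-and-project sets, where the contrast between measure and category appears in the work of Haynes, Kelly, and Weiss [6], building on Laczkovich [13]. Such results only match unknowns with equations. The main step here is to construct translation-invariant equations for which a matching forces a nonzero determinant. For this we adapt Kasteleyn's sign argument for planar dimers [10].

Section 2 is preliminary and expresses $\varepsilon_*$ through linear relations satisfied by the state. Section 3 builds systems with prescribed relations. Section 4 contains the main construction, Section 5 proves its sharpness, and Section 6 gives the exponential lower bound.

## 2 Critical length and linear relations

As in [15], an arbitrary initial condition $x_0:[-\Lambda_{\max},0)\to\mathbb C^d$ and an arbitrary control determine a unique solution of (1.1) for $t\ge0$.

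**Definition 2.1.** A length $\varepsilon>0$ is *admissible* if, for some $T>0$ and all $x_0$ and $x_1:[0,\varepsilon]\to\mathbb C^d$, there is a control for which $x(T+\cdot)|_{[0,\varepsilon]}=x_1$. The *critical length* $\varepsilon_*=\varepsilon_*(A,B,\Lambda)\in[0,+\infty]$ is the supremum of the admissible lengths, and is $0$ if there are none.

Let $\mathcal R$ be the ring of finite sums $f=\sum_{\gamma\in\mathbb R}f(\gamma)z^\gamma$ with complex coefficients. It acts on functions by $(z^\gamma v)(t)=v(t-\gamma)$. For a subgroup $\Gamma\subset\mathbb R$, let $\mathcal R_\Gamma$ be the subring of sums supported in $\Gamma$. The *width* $w(\phi)$ of a nonzero vector $\phi$ over $\mathcal R$ is the diameter of its support. For a nonzero scalar $f$, one has $w(f\phi)=w(f)+w(\phi)$.

**Definition 2.2.** A *relation* of a matrix $G$ over $\mathcal R$ is a nonzero vector $\phi$ over $\mathcal R$ with $\phi^{\mathrm T}G=0$. We denote by $\omega(G)\in[0,+\infty]$ the infimum of the widths of the relations. The relations of $\Sigma(A,B,\Lambda)$ are those of
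$$G=\operatorname{adj}\Big(\mathrm{Id}-\sum_jA_jz^{\Lambda_j}\Big)B.\tag{2.1}$$

If $G$ has entries in $\mathcal R_\Gamma$, the restriction of a relation to a coset of $\Gamma$ is zero or a relation. Hence relations over $\mathcal R_\Gamma$ suffice to compute $\omega(G)$.

When $\Gamma=\Gamma_\Lambda$ is not discrete, we can rescale time so that $\Gamma=\mathbb Z+\theta\cdot\mathbb Z^h$, with $h\ge1$ and $(1,\theta)$ independent. We then set
$$Q_\nu=\mathbb Z+\theta\cdot[\![0,\nu-1]\!]^h,\qquad \#_\nu(J)=\#(J\cap Q_\nu).$$
Two counting facts are used repeatedly. By Weyl's equidistribution theorem, $\#_\nu(J)=|J|\nu^h+o(\nu^h)$ for every bounded interval $J$. Also, for a finite set $Z\subset\Gamma$, only $O(\nu^{h-1})$ points $\gamma\in J\cap\Gamma$ are such that $\gamma+Z$ meets both $Q_\nu$ and its complement. This second bound is uniform over intervals of bounded length.

**Proposition 2.3.** *Let $G$ be given by (2.1) and $p\in[1,+\infty]$. Then $\varepsilon_*=\omega(G)$. More precisely:*

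*(a) If $\varepsilon>\omega(G)$, then $\varepsilon$ is not admissible. For every $T$, the targets reached from $x_0=0$ with $L^p$ controls are not dense in $L^p$.*

*(b) If $0<\varepsilon<\omega(G)$, then $\varepsilon$ is admissible with any $T>(d-1)\Lambda_{\max}$. The control can be taken in $L^p$ when $x_0$ and $x_1$ are in $L^p$.*

*Proof.* The element $P=\det(\mathrm{Id}-\sum_jA_jz^{\Lambda_j})$ is $1$ plus terms with positive exponents. It therefore acts bijectively on functions vanishing on $(-\infty,0)$. The solution with $x_0=0$ and $u=Pv$ is $x=Gv$ (compare [1, Section 4.2]). Thus $\phi\ne0$ is a relation exactly when
$$\sum_\gamma\phi(\gamma)^{\mathrm T}x(t-\gamma)=0\tag{2.2}$$
for all $t$ and all solutions with $x_0=0$. If $w(\phi)<\varepsilon$, all the times in (2.2) lie in $[T,T+\varepsilon]$ for $t$ in an interval of positive length. This proves (a).

For (b), let $\Gamma=\Gamma_\Lambda$. We claim that a function $\phi:\Gamma\to\mathbb C^d$ vanishes if $\phi^{\mathrm T}G=0$ and its possibly infinite support lies in an interval of length $\ell<\omega(G)$. This is clear if $\Gamma$ is discrete.

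Otherwise, suppose $\phi\neq0$, take $0<\eta<\omega(G)-\ell$, and let $S=[0,\eta]\cap Q_\nu$. Choose $\gamma_0\in\operatorname{supp}\phi$ whose distance to $\sup\operatorname{supp}\phi$ is smaller than every gap of $S$. For $s\in S$, let $\phi_s$ be the restriction of $z^s\phi$ to $\gamma_0+Q_\nu$, which has finite support. The value $\phi_s(\gamma_0+s')$, $s'\in S$, is nonzero for $s'=s$ and zero for $s'>s$. So the $\phi_s$ are linearly independent, and there are $\eta\nu^h+o(\nu^h)$ of them. The products $\phi_s^{\mathrm T}G$ are supported in a common set of $O(\nu^{h-1})$ points. For large $\nu$, some combination of the $\phi_s$ is therefore a relation of width at most $\ell+\eta$. This contradiction proves the claim.

Now take $\eta>0$ with $\varepsilon+2\eta<\omega(G)$. For $t_0\in[0,\varepsilon]$, let $J=[-t_0-\eta,\varepsilon-t_0+\eta]$. The map $f\mapsto(Gf)|_J$ sends $\mathcal R_\Gamma^m$ onto the finitely supported functions $J\cap\Gamma\to\mathbb C^d$. Indeed, a linear form annihilating its range is $g\mapsto\sum_\gamma\phi(-\gamma)^{\mathrm T}g(\gamma)$ with $\phi$ as in the claim. Hence there is a matrix $V$ over $\mathcal R_\Gamma$ such that the support of $GV-\mathrm{Id}$ avoids $J$. It follows that $GVy=y$ on $[0,\varepsilon]$ whenever $y$ vanishes outside $[t_0-\eta,t_0+\eta]$.

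Cutting $[0,\varepsilon]$ into finitely many pieces, we solve $Gv=y$ on $[0,\varepsilon]$ for every $y$, with $v\in L^p$ if $y\in L^p$. Since $\operatorname{supp}G\subset[0,(d-1)\Lambda_{\max}]$, we may set $v=0$ before time $-T$. To conclude, take for $y$ the difference between $x_1$ and the uncontrolled solution at time $T+\cdot$, and put $u=Pz^Tv$. ∎

## 3 Systems with prescribed relations

This section reduces the construction of examples to a problem on the circle. Any polynomial matrix is the transfer matrix from the input of some system to an output, but the auxiliary states usually create unwanted relations. We remove them by adding fresh inputs to these states, in the manner of masking in cryptography [8].

**Lemma 3.1.** *Let $N\ge2$, and let $H$ be a $d_0\times m_0$ matrix over $\mathbb Z[z_1,\dots,z_N]$ of degree at most $n$ in each variable. Let $H_\Lambda$ be obtained by setting $z_j=z^{\Lambda_j}$. There are integer matrices $A,B$, with*
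$$d=d_0+3N\big(m_0(n+1)^{N-1}+d_0(n+1)\big),$$
*such that, for every $\Lambda$, the relations of width less than $\delta(\Lambda)$ of $\Sigma(A,B,\Lambda)$ are those of $H_\Lambda$, padded with zeros. In particular, $\varepsilon_*=\omega(H_\Lambda)$ whenever $\omega(H_\Lambda)<\delta(\Lambda)$.*

*Proof.* Write $H=\sum_{i=0}^nz_1^iH_i(z_2,\dots,z_N)$. Given an input $v$, let $X$ consist of the blocks $z_2^{n_2}\cdots z_N^{n_N}v$, with $n_j\in[\![0,n]\!]$, and of the blocks $Y_i=z_1Y_{i+1}+H_iv$, with $i\in[\![0,n]\!]$ and $Y_{n+1}=0$. Each block of the first kind is $v$ or a delayed copy of another one. Hence
$$X=\sum_j\widetilde A_jz_jX+\widetilde Bv,\qquad Hv=Y_0=CX$$
for some integer matrices $\widetilde A_j,\widetilde B,C$.

For each $j$, choose an index $j'\ne j$. Consider the system with inputs $v,u_1,\dots,u_N$ and states $y,r_j,a_j,b_j$ given by
$$y=CZ,\qquad r_j=u_j,\qquad a_j=z_jr_j,\qquad b_j=Z+z_{j'}r_j,$$
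where $Z$ abbreviates $\sum_j\widetilde A_j(z_jb_j-z_{j'}a_j)+\widetilde Bv$. It has the form (1.1) and the stated dimension. With zero initial condition, $z_jb_j-z_{j'}a_j=z_jZ$, so $Z=X$.

By (2.2), a nonzero vector $(\phi,(\alpha_j,\beta_j,\chi_j)_j)$ is a relation exactly when
$$\phi^{\mathrm T}H_\Lambda v+\sum_j\chi_j^{\mathrm T}X+\sum_j(\alpha_j+z_j\beta_j+z_{j'}\chi_j)^{\mathrm T}u_j=0$$
for all inputs. Taking $v=0$ gives $\alpha_j+z_j\beta_j+z_{j'}\chi_j=0$. If the width is less than $\delta(\Lambda)$, these three terms have disjoint supports and must all vanish. The condition then reads $\phi^{\mathrm T}H_\Lambda=0$. The last assertion follows from Proposition 2.3. ∎

**Definition 3.2.** Let $K=\sum K_{\mathbf n}y^{\mathbf n}$ be a $d_0\times m_0$ matrix over $\mathbb Z[y_1,\dots,y_h]$, with $m_0<d_0$. A set $X\subset\mathbb Z^h$ *carries a relation* of $K$ if there is a nonzero finite sum $\psi=\sum_{\mathbf n\in X}\psi(\mathbf n)y^{\mathbf n}$, with $\psi(\mathbf n)\in\mathbb C^{d_0}$, such that $\psi^{\mathrm T}K=0$. For $\theta\in\mathbb R^h$, let $\alpha(K,\theta)$ be the infimum of the lengths of the arcs $I$ for which
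$$X_{\theta,I}=\{\mathbf n\in\mathbb Z^h\mid\theta\cdot\mathbf n\in I\}$$
carries a relation.

Every set of density greater than $m_0/d_0$ along the cubes $[\![0,\nu-1]\!]^h$ carries a relation, because unknowns outnumber equations in a large cube. In particular,
$$\alpha(K,\theta)\le m_0/d_0<1\qquad\text{if }\theta_1\notin\mathbb Q.\tag{3.1}$$

**Lemma 3.3.** *Let $K$ be as above, $\lambda>0$, and $(1,\theta)$ independent. Set $\xi=z^\lambda$, $y_i=z^{\lambda\theta_i}$, and*
$$\widetilde K=\begin{pmatrix}\sum_{\mathbf n}K_{\mathbf n}\,\xi^{-\lfloor\theta\cdot\mathbf n\rfloor}y^{\mathbf n}\\(1-\xi)\,\mathrm{Id}_{m_0}\end{pmatrix}.\tag{3.2}$$
*Then $\omega(\widetilde K)=\lambda\,\alpha(K,\theta)$.*

*Proof.* We may assume $\lambda=1$ and work in the Laurent polynomial ring in $\xi,y$. Let $(\phi,\chi)$ be a relation of width $\ell<1$. Then $\phi\ne0$, and its exponents are distinct modulo $1$. Setting $\xi=1$ turns $\phi$ into a relation of $K$ with the same number of terms, carried by some $X_{\theta,I}$ with $|I|\le\ell$.

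Conversely, let $\psi$ be a relation carried by $X_{\theta,I}$, where $I$ is the image of $[s,s+\ell]$ and $\ell<1$. Multiply each term of $\psi$ by a power of $\xi$ to obtain $\phi$ supported in $[s,s+\ell]$. The upper block of (3.2) is supported in $[0,1]$. Its product with $\phi^{\mathrm T}$ is thus supported in $[s,s+\ell+1]$, and it vanishes at $\xi=1$. So this product equals $-(1-\xi)\chi^{\mathrm T}$ with $\chi$ supported in $[s,s+\ell]$, and $(\phi,\chi)$ is a relation of width at most $\ell$. In view of (3.1), the two infima agree. ∎

## 4 Fractional critical lengths

The minimal relations of (1.1) have widths in $\Gamma_\Lambda$. This section constructs systems for which the infimum of these widths lies outside $\Gamma_\Lambda$.

**Definition 4.1.** For $c>0$ and $\tau\in(0,1)$, let
$$\mathcal D_{c,\tau}=\{\theta\in\mathbb R^2\mid\max(\|b\theta_1\|,\|b\theta_2\|)\ge cb^{-\tau}\text{ for all integers }b\ge1\}.$$
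For $N\ge3$, an independent vector $\Lambda$ is *Diophantine* if, for every independent triple $(\gamma_0,\gamma_1,\gamma_2)$ in $\Gamma_\Lambda$, the pair $(\gamma_1/\gamma_0,\gamma_2/\gamma_0)$ belongs to some $\mathcal D_{c,\tau}$.

By the Borel–Cantelli lemma, $\bigcup_c\mathcal D_{c,2/3}$ has full measure. Hence almost every $\Lambda$ is Diophantine. Schmidt's theorem [18] states that $b^{1+\eta}\|b\theta_1\|\|b\theta_2\|$ is bounded away from zero for every $\eta>0$ if $(1,\theta)$ is algebraic and independent. So every independent $\Lambda$ with algebraic components is Diophantine as well.

**Theorem 4.2.** *Let $N\ge3$, let $\Lambda^0\in(0,+\infty)^N$ be Diophantine, and let $\mathbf q\in\mathbb Q^N$ satisfy $0<\mathbf q\cdot\Lambda^0<\delta(\Lambda^0)$. There exist $d,m$, integer matrices $A,B$, and an open ball $U\ni\Lambda^0$ with the following properties.*

*(a) For every independent $\Lambda\in U$, one has $\varepsilon_*(A,B,\Lambda)\le\mathbf q\cdot\Lambda$.*

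*(b) The set $E$ of independent $\Lambda\in U$ for which equality holds contains $\Lambda^0$ and is nowhere dense.*

*For almost every $\Lambda^0$, the choices can be made so that $E$ has positive Lebesgue measure.*

The proof rests on two lemmas. For the first, fix $k\ge1$ and a positive even integer $\mu<4k$. Join each $\mathbf n\in\mathbb Z^2$ to $\mathbf n+e_i$, $i=1,2$, by a *bundle* of $2k$ edges $(\mathbf n,i,l)$, $l\in[\![0,2k-1]\!]$. Each has *tail* $\mathbf n$ and *head* $\mathbf n+e_i$. Draw this graph periodically in the plane, with the edges of each bundle side by side in the order of $l$.

At each vertex, label the $8k$ incident edges $1,\dots,8k$ counterclockwise, starting from the north-east direction. If $e=(\mathbf n,i,l)$ has label $j$ at the vertex $\mathbf v$, put
$$c(\mathbf v,e)=\begin{cases}(1,j,\dots,j^{\mu-1})^{\mathrm T}&\text{if $\mathbf v$ is the tail of }e,\\(-1)^l(1,j,\dots,j^{\mu-1})^{\mathrm T}&\text{if $\mathbf v$ is the head of }e.\end{cases}$$
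Put $c(\mathbf v,e)=0$ if $e$ is not incident to $\mathbf v$. We consider the equations
$$\sum_ec(\mathbf v,e)\,\zeta(e)=0,\qquad\mathbf v\in\mathbb Z^2.\tag{4.1}$$

**Lemma 4.3.** *Let $\mathcal E$ be a union of pairs $\{(\mathbf n,i,2a),(\mathbf n,i,2a+1)\}$ which meets every bundle. Suppose that each edge of $\mathcal E$ can share a unit mass between its two ends so that every vertex receives mass $\mu$. Then every solution $\zeta$ of (4.1) with finite support in $\mathcal E$ is zero.*

*Proof.* Take a square $S\subset\mathbb Z^2$ containing both ends of every edge in the support of $\zeta$. Call an edge of $\mathcal E$ *inner* if both its ends are in $S$. The masses received in $S$ are nonnegative. They sum to $\mu$ at each vertex, to $1$ on each inner edge, and to at most $1$ on every other edge. The matrix of these constraints is the incidence matrix of a bipartite graph, hence totally unimodular, so they have an integer solution.

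We obtain a set $\mathcal E_S\subset\mathcal E$ containing all inner edges, together with an *assignment*: each edge of $\mathcal E_S$ is given to one of its ends in $S$, and each vertex of $S$ receives $\mu$ edges. The block matrix $M=(c(\mathbf v,e))_{\mathbf v\in S,\,e\in\mathcal E_S}$ is square, and $M\zeta=0$. The Laplace expansion of $\det M$ along its row blocks has one term for each assignment. Up to sign, that term is a product of nonzero Vandermonde determinants. It suffices to prove that all terms have the same sign.

Two assignments differ only on inner edges. Direct those edges towards their owners in the first assignment. In-degrees then equal out-degrees, so the edges split into directed simple cycles. We may therefore assume that the assignments differ on a single simple cycle $C$. Its length is even, because the graph is bipartite.

The faces of the plane graph $(\mathbb Z^2,\mathcal E)$ are digons and quadrilaterals. Let $f_2$ and $f_4$ be the numbers of these inside $C$. Let $n_0$ and $n_1$ be the numbers of vertices and edges strictly inside $C$. All these edges are inner, and Euler's formula gives
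$$n_0-n_1+f_2+f_4=1.\tag{4.2}$$

For the first assignment, list the edges of each vertex by increasing label. For the second, put the new edge at each vertex of $C$ in the position of the old one. The sign of the term changes by three factors.

1. The columns are permuted by a cycle of even length, which gives $-1$.

2. Each edge of $C$ passes from its head to its tail or conversely, which gives $\prod_{e\in C}(-1)^{l(e)}$. The edges of $\mathcal E$ in a bundle have alternating parities, and the two outermost ones have opposite parities. Hence the product of the $(-1)^{l}$ is $-1$ around a digon and $+1$ around a quadrilateral. Multiplying over the faces inside $C$ shows that this factor is $(-1)^{f_2}$.

3. Sorting the list at $\mathbf v\in C$ gives $(-1)^{b(\mathbf v)}$, where $b(\mathbf v)$ counts the edges assigned to $\mathbf v$ with labels strictly between those of the two edges of $C$. Let $b'(\mathbf v)$ count the edges assigned to $\mathbf v$ that lie strictly inside $C$. Then $\sum_{\mathbf v\in C}b'(\mathbf v)=n_1-\mu n_0$. If the quadrilateral north-east of $\mathbf v$ is outside $C$, then $b(\mathbf v)=b'(\mathbf v)$. Otherwise $b(\mathbf v)=\mu-1-b'(\mathbf v)$. Counting quadrilaterals by their south-west corners shows that the second case occurs $f_4-n_0$ times. Since $\mu$ is even, (4.2) yields
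$$\sum_{\mathbf v\in C}b(\mathbf v)\equiv n_1+f_4-n_0\equiv f_2+1\pmod 2.$$

The product of the three factors is $+1$. ∎

The second lemma provides the masses. Its proof is the dyadic construction of bounded flows used by Marks and Unger [14], which goes back to ideas of Laczkovich [13].

**Lemma 4.4.** *Let $c,\rho>0$ and $\tau\in(0,1)$. There is $\sigma>0$ with the following property. Let $\theta\in\mathcal D_{c,\tau}$, and let $g$ be a convex combination of functions $\mathbf 1_I-|I|$, where the $I$ are arcs. If $|g|_\infty\le\sigma$, then there are $F_1,F_2:\mathbb T\to\mathbb R$ with*
$$g(s)=\sum_{i=1}^2\big(F_i(s)-F_i(s-\theta_i)\big),\qquad2|g|_\infty+4|F_i|_\infty<\rho.\tag{4.3}$$

*Proof.* Choose $\beta\in(1,1/\tau)$ and an integer $\kappa$ with $\kappa(1-\beta\tau)\ge\beta$. Let $S_if=f(\cdot-\theta_i)$ and
$$P_j=\Big(4^{-j}\sum_{0\le n_1,n_2<2^j}S_1^{n_1}S_2^{n_2}\Big)^{\kappa}.$$
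This operator is the convolution with a probability measure $\pi_j$, and $|\widehat\pi_j(b)|\le(b^\tau/(c2^j))^\kappa$ for $b\ge1$. The Erdős–Turán inequality [12, Chapter 2, Theorem 2.5] gives, for every arc $I$ and every integer $L\ge1$,
$$\big|\pi_j(I)-|I|\big|\le C_0\Big(\frac1L+\sum_{b=1}^L\frac{|\widehat\pi_j(b)|}b\Big),$$
with $C_0$ absolute. Taking $L=\lceil2^{\beta j}\rceil$ yields $|P_jg|_\infty\le\min(\sigma,C2^{-\beta j})$, where $C$ depends only on $c,\tau,\beta,\kappa$.

One has $P_0=\mathrm{Id}$ and $P_{j+1}=R_jP_j$, where $R_j$ is a convex combination of the operators $S_1^{n_1}S_2^{n_2}$ with $0\le n_i\le\kappa2^j$. Telescoping each of them gives $\mathrm{Id}-R_j=\sum_i(\mathrm{Id}-S_i)T_{ij}$, with operators $T_{ij}$ of norm at most $\kappa2^j$. Since $g=\sum_j(P_j-P_{j+1})g$, the functions $F_i=\sum_jT_{ij}P_jg$ satisfy the identity in (4.3). Moreover,
$$|F_i|_\infty\le\kappa\sum_{j\ge0}2^j\min(\sigma,C2^{-\beta j}),$$
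and this tends to $0$ with $\sigma$ because $\beta>1$. ∎

*Proof of Theorem 4.2.* Write $\mathbf q=\rho\,\mathbf a_0$ with $\mathbf a_0\in\mathbb Z^N$ and $\rho\in(0,1)\cap\mathbb Q$. Choose $\mathbf a_1,\mathbf a_2\in\mathbb Z^N$ so that $\mathbf a_0,\mathbf a_1,\mathbf a_2$ are linearly independent, and set
$$\theta(\Lambda)=\frac{(\mathbf a_1\cdot\Lambda,\ \mathbf a_2\cdot\Lambda)}{\mathbf a_0\cdot\Lambda}.$$
This map is a submersion on $\{\mathbf a_0\cdot\Lambda>0\}$. Take $c,\tau$ with $\theta^0=\theta(\Lambda^0)\in\mathcal D_{c,\tau}$, and take $\sigma$ from Lemma 4.4.

The discrepancy of the points $0,\theta_1,\dots,(k-1)\theta_1$ in $\mathbb T$ is continuous in $\theta_1$. At the irrational number $\theta_1^0$, it tends to $0$ as $k\to\infty$. We can thus choose $k$ with $k\rho\in\mathbb N$ and a neighborhood $W$ of $\theta^0$ such that
$$g(s)=\frac1k\sum_{a=0}^{k-1}\mathbf 1_I(s+a\theta_1)-\rho$$
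satisfies $|g|_\infty\le\sigma$ for all $\theta\in W$ and all arcs $I$ of length $\rho$.

Set $\mu=4k\rho$. Let $c^-_{i,l}$ and $c^+_{i,l}$ be the vectors $c(\mathbf v,e)$ at the tail and at the head of $e=(\mathbf n,i,l)$. They do not depend on $\mathbf n$. Let $K$ be the $4k\times\mu$ matrix whose row $(i,l)$ is
$$y_1^{\,k-\lfloor l/2\rfloor}\,(c^-_{i,l}+y_i\,c^+_{i,l})^{\mathrm T}.$$
Then $\psi^{\mathrm T}K=0$ if and only if $\zeta(\mathbf n,i,l)=\psi_{i,l}(\mathbf n+\lfloor l/2\rfloor e_1)$ solves (4.1). By (3.1), $\alpha(K,\theta)\le\rho$ whenever $\theta_1\notin\mathbb Q$.

*Step 1: $\alpha(K,\theta)\ge\rho$ for $\theta\in W\cap\mathcal D_{c,\tau}$.* Let $|I|=\rho$, and let $\psi$ have finite support in $X_{\theta,I}$ and satisfy $\psi^{\mathrm T}K=0$. Then $\zeta$ is supported in
$$\mathcal E=\{(\mathbf n,i,l)\mid\theta\cdot\mathbf n+\lfloor l/2\rfloor\theta_1\in I\},$$
which is a union of pairs. With $s=\theta\cdot\mathbf n$, the bundle $(\mathbf n,i)$ contains $2k(\rho+g(s))>0$ edges of $\mathcal E$. Let these edges contribute equally to the masses
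$$k\big(\rho+4F_i(s)\big)\ \text{ at the head},\qquad k\big(\rho+2g(s)-4F_i(s)\big)\ \text{ at the tail}.$$
By (4.3), both masses are positive, and the vertex $\mathbf n$ receives
$$4k\rho+4k\Big(g(s)-\sum_i\big(F_i(s)-F_i(s-\theta_i)\big)\Big)=\mu.$$
Lemma 4.3 gives $\psi=0$.

*Step 2: $\alpha(K,\theta)<\rho$ on a dense open set.* Consider $\theta^*=(p_1,p_2)/b$, where $p_1,p_2\in\mathbb Z$, $b$ is a prime not dividing $p_1$, and $b\rho\notin\mathbb Z$. Such points are dense in $\mathbb R^2$. The arc $I=[0,\lfloor b\rho\rfloor/b]$ is shorter than $\rho$, but $X_{\theta^*,I}$ has density $(\lfloor b\rho\rfloor+1)/b>\rho$. This set therefore carries a relation $\psi$. For $\theta$ near $\theta^*$, the finitely many points $\theta\cdot\mathbf n$, $\mathbf n\in\operatorname{supp}\psi$, still lie in an arc shorter than $\rho$.

*Step 3: the system.* Choose $U$ so that, for $\Lambda\in U$, one has $0<\mathbf q\cdot\Lambda<\delta(\Lambda)$ and $\theta(\Lambda)\in W$, and the integers $\lfloor\theta(\Lambda)\cdot\mathbf n\rfloor$ with $K_{\mathbf n}\ne0$ are constant. The last requirement can be met because $(1,\theta^0)$ is independent.

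In (3.2), replace $\xi,y_1,y_2$ by the monomials in $z_1,\dots,z_N$ with exponents $\mathbf a_0,\mathbf a_1,\mathbf a_2$. Multiply by a monomial to clear negative powers, which does not change the relations. Apply Lemma 3.1 to the resulting matrix. By Lemma 3.3,
$$\varepsilon_*(A,B,\Lambda)=(\mathbf a_0\cdot\Lambda)\,\alpha(K,\theta(\Lambda))\le\mathbf q\cdot\Lambda$$
for every independent $\Lambda\in U$. This is (a). Step 1 gives $\Lambda^0\in E$. Since $\theta$ is continuous and open, Step 2 shows that $E$ is nowhere dense.

Finally, for almost every $\Lambda^0$ and each of the countably many triples $(\mathbf a_0,\mathbf a_1,\mathbf a_2)$, the point $\theta^0$ is a density point of some $\mathcal D_{c,2/3}$. With these constants, $U\cap\theta^{-1}(\mathcal D_{c,2/3})$ has positive measure. All its independent points belong to $E$ by Step 1. ∎

**Example 4.5.** The vector $\Lambda=(1,\sqrt3,\sqrt7)$ is Diophantine, and $\delta(\Lambda)=\sqrt3-1>1/2$. Hence some system with these delays and integer matrices has $\varepsilon_*=1/2$, a number outside $\Gamma_\Lambda$.

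**Corollary 4.6.** *There exist integer matrices $A=(A_1,A_2,A_3)$ and $B$, and a ball $U$ of delay vectors, such that $\varepsilon_*(A,B,\cdot)$ is not semialgebraic on $U$.*

*Proof.* Take $A,B,U$ from Theorem 4.2 with $E$ of positive measure. If the function were semialgebraic, the set $\{\Lambda\in U\mid\varepsilon_*=\mathbf q\cdot\Lambda\}$ would be semialgebraic and of positive measure. It would contain a ball, and $E$ would be dense in that ball. ∎

Thus, even for fixed matrices, admissibility cannot in general be described by finitely many polynomial equalities and inequalities in $(\Lambda,\varepsilon)$. In particular, no fixed finite family of rank tests, selected by finitely many comparisons between $\varepsilon$ and combinations of the delays, characterizes it on $U$. Relative controllability has such a description locally in $\Lambda$, by [15, Theorems 3.1 and 5.4].

## 5 Arithmetic restrictions on the critical length

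We now show that Theorem 4.2 cannot be extended to other real values, to two delays, or to all independent delay vectors.

**Theorem 5.1.** *Let $\Sigma(A,B,\Lambda)$ be a system of dimension $d$ with $\varepsilon_*<+\infty$.*

*(a) One has $r\varepsilon_*\in\Gamma_\Lambda$ for some $r\in[\![1,d]\!]$.*

*(b) If $\Gamma_\Lambda$ has rank at most $2$, then $\varepsilon_*\in\Gamma_\Lambda$.*

*(c) One also has $\varepsilon_*\in\Gamma_\Lambda$ if $\Lambda$ belongs to a certain residual subset of $(0,+\infty)^N$, which depends only on $N$.*

We first prove two counting lemmas. In both, we assume that $\omega=\varepsilon_*$ is finite and lies outside $\Gamma=\Gamma_\Lambda$, and we consider only relations over $\mathcal R_\Gamma$. Then every relation has width greater than $\omega$, and $\Gamma$ is not discrete. We use the normalization and the sets $Q_\nu$ of Section 2.

For $\ell>\omega$, consider the relations of width at most $\ell$. Let $\mathsf V_+$ and $\mathsf V_-$ be the subspaces of $\mathbb C^d$ spanned by their *top* and *bottom* coefficients, those with the largest and the smallest exponent. Let $\mathsf F$ be the span of these relations over the fraction field of $\mathcal R_\Gamma$. The three spaces increase with $\ell$, so they are constant on some interval $(\omega,\ell_0]$. We keep the same letters for these constant values and set $r=\dim\mathsf F\in[\![1,d]\!]$.

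For a compact interval $J$, let $D_\nu(J)$ be the dimension of the space of solutions of $\phi^{\mathrm T}G=0$ supported in $J\cap Q_\nu$. Put $\Delta_\nu(J)=r\,\#_\nu(J)-D_\nu(J)$.

**Lemma 5.2.** *One has $\dim\mathsf V_\pm=r$. If $J\subset J'$ and $|J'|\le\ell_0$, then $\Delta_\nu(J)\le\Delta_\nu(J')$. If moreover $|J|\ge\omega+\eta$ with $\eta>0$, then $\Delta_\nu(J')\le\Delta_\nu(J)+C_\eta\nu^{h-1}$, where $C_\eta$ does not depend on $J,J',\nu$.*

*Proof.* Let $r_\pm=\dim\mathsf V_\pm$. Suppose first that $J$ and $J'$ have the same left endpoint, and add the points $\gamma\in(J'\setminus J)\cap Q_\nu$ in increasing order. The coefficient of a solution at the new point lies in $\mathsf V_+$, so each step raises the dimension by at most $r_+$.

If $|J|\ge\omega+\eta$, fix $r_+$ relations of width at most $\omega+\eta$, with top exponent $0$ and independent top coefficients. Their translates by $\gamma$ show that the increase is exactly $r_+$, except at $O(\nu^{h-1})$ points. The same holds at the left endpoint with $r_-$. It only remains to prove that $r_\pm=r$.

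Relations with independent top coefficients are independent over $\mathcal R_\Gamma$, so $r_+\le r$. Since $D_\nu([0,\omega])=0$, the bound on the increments gives
$$D_\nu([0,\ell_0])\le r_+(\ell_0-\omega)\nu^h+o(\nu^h).$$
On the other hand, translating $r$ independent relations supported in $[0,\omega+\eta]$ gives
$$D_\nu([0,\ell_0])\ge r(\ell_0-\omega-\eta)\nu^h+o(\nu^h).$$
Letting $\eta\to0$ yields $r\le r_+$. The argument for $r_-$ is symmetric. ∎

**Lemma 5.3.** *There is $C>0$ such that, for all $s\in\mathbb R$ and $\nu\ge1$,*
$$\#\{(l,\mathbf n)\in\mathbb Z\times[\![0,\nu-1]\!]^h\mid s\le l+\theta\cdot\mathbf n\le s+\omega\}\le\omega\nu^h+C\nu^{h-1}.\tag{5.1}$$

*Proof.* Fix $\ell\in(\omega,\ell_0)$, and let $J_s=[s,s+\ell]$ and $t_\nu=\Delta_\nu(J_0)$. The function $s\mapsto\Delta_\nu(J_s)$ is $1$-periodic. When $s$ moves by at most $\ell_0-\ell$, it changes by $O(\nu^{h-1})$, as one sees by comparing both intervals with their convex hull in Lemma 5.2. Hence $\Delta_\nu(J_s)=t_\nu+O(\nu^{h-1})$ uniformly in $s$.

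The set $Q_{2\nu}$ is a disjoint union of $2^h$ translates $\gamma+Q_\nu$. For a solution supported in $J_0\cap Q_{2\nu}$, requiring its restrictions to these translates to be solutions imposes $O(\nu^{h-1})$ linear conditions. Therefore $D_{2\nu}(J_0)=\sum_\gamma D_\nu(J_{-\gamma})+O(\nu^{h-1})$, and so
$$\frac{t_{2\nu}}{(2\nu)^h}=\frac{t_\nu}{\nu^h}+O\Big(\frac1\nu\Big).\tag{5.2}$$

For small $\eta>0$, Lemma 5.2 gives $t_\nu\le r\,\#_\nu([0,\omega+\eta])+C_\eta\nu^{h-1}$. Thus $\limsup t_\nu/\nu^h\le r\omega$. Summing (5.2) along $\nu,2\nu,4\nu,\dots$, we get $t_\nu\le r\omega\nu^h+O(\nu^{h-1})$. Since $D_\nu([s,s+\omega])=0$, it follows that
$$r\,\#_\nu([s,s+\omega])=\Delta_\nu([s,s+\omega])\le\Delta_\nu(J_s)\le r\omega\nu^h+O(\nu^{h-1}).\qquad∎$$

*Proof of Theorem 5.1.* We may assume that $\omega=\varepsilon_*\notin\Gamma$.

(a) The argument is an analogue of the absolute Siegel lemma of Roy and Thunder [17]. Let $\gamma\in\Gamma\cap(\omega,\ell_0]$. Choose relations $\phi_i^\pm$, $i\in[\![1,r]\!]$, of width less than $\gamma$ as follows. The $\phi_i^+$ have top exponent $\gamma$ and independent top coefficients. The $\phi_i^-$ have bottom exponent $0$ and independent bottom coefficients.

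The matrix $\Phi$ with columns $\phi_i^++\phi_i^-$ is supported in $[0,\gamma]$, and its coefficients at $0$ and $\gamma$ have rank $r$. So its columns form a basis of $\mathsf F$, and the vector of its $r\times r$ minors has width $r\gamma$. The Laurent polynomial ring $\mathcal R_\Gamma$ is factorial, so we can write this vector as $f\,\Pi$, where $f$ is the greatest common divisor of the minors. Up to a unit, $\Pi$ depends only on $\mathsf F$. We will show that
$$\omega\le\gamma-\frac{w(f)}r=\frac{w(\Pi)}r\le\gamma.\tag{5.3}$$
Letting $\gamma$ decrease to $\omega$ then gives $r\omega=w(\Pi)\in\Gamma$.

Only the first inequality needs a proof. Inverting all elements coprime to $f$ turns $\mathcal R_\Gamma$ into a factorial ring with finitely many primes, hence into a principal ideal domain. The Smith form over this domain gives $\Phi=M_1\operatorname{diag}(f_1,\dots,f_r)M_2$. By moving units into $M_1$, we may assume that $M_2$ and the $f_i$ are over $\mathcal R_\Gamma$ and that $f_1\cdots f_r=f$. Suppose that $\psi\in\mathcal R_\Gamma^r$ satisfies
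$$(M_2\psi)_i\equiv0\pmod{f/f_i},\qquad i\in[\![1,r]\!].\tag{5.4}$$
Then $f$ divides $\Phi\psi$ in the localized ring, and hence in $\mathcal R_\Gamma$.

Take $\psi$ supported in $[0,\ell]\cap Q_\nu$, which gives $r\ell\nu^h+o(\nu^h)$ unknowns. A congruence modulo a unit is no condition. Modulo a nonunit $g$, use the top term of $g$ to lower exponents above $w(g)$, and its bottom term to raise negative exponents. Each step moves an exponent by at least a fixed amount without crossing $[0,w(g)]$, so the number of rounds is bounded independently of $\nu$. For $g=f/f_i$, this reduces $(M_2\psi)_i$ to an element supported in $[0,w(g)]\cap(Q_\nu+Z)$, with $Z$ a fixed finite set. Therefore (5.4) amounts to at most
$$\sum_iw(f/f_i)\,\nu^h+o(\nu^h)=(r-1)\,w(f)\,\nu^h+o(\nu^h)$$
linear conditions. If $\ell>(1-1/r)\,w(f)$, it has a nonzero solution for large $\nu$. Then $\Phi\psi/f$ is a relation of width at most $\gamma+\ell-w(f)$. This proves (5.3).

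(b) Here $h=1$, and we follow the ergodic proof of Kesten's theorem [11, 16]. The $1$-periodic function $f(s)=\#(\mathbb Z\cap[s,s+\omega])-\omega$ has mean zero. By (5.1),
$$g(s)=\sup_{\nu\ge0}\sum_{j=0}^{\nu-1}f(s-j\theta)$$
is bounded. It satisfies $g(s)\ge f(s)+g(s-\theta)$, and integration shows that equality holds almost everywhere. Hence $e^{2\pi ig(s)}=e^{-2\pi i\omega}e^{2\pi ig(s-\theta)}$ almost everywhere. Any nonzero Fourier coefficient of $e^{2\pi ig}$ now gives $\omega\in\mathbb Z+\theta\mathbb Z$, a contradiction.

(c) By (b), we may assume $N\ge3$. Write $\Lambda=\Lambda_1(1,\theta)$ and $h=N-1$. For $\mathbf q\in\mathbb Q^N\setminus\mathbb Z^N$ and $C\in\mathbb N$, let $Y_{\mathbf q,C}$ be the set of $\theta$ such that the number $\omega=\mathbf q\cdot(1,\theta)$ is positive and satisfies (5.1) for all $s,\nu$. If $\Lambda$ is independent and admits a system with finite $\varepsilon_*\notin\Gamma_\Lambda$, then $\theta$ lies in one of these countably many sets, by (a) and Lemma 5.3. It suffices to show that each is nowhere dense.

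Choose $j$ with $q_j\notin\mathbb Z$ and a common denominator $r'$ of the components of $\mathbf q$. Dividing vectors of $e_j+r'\mathbb Z^N$ by the greatest common divisor of their components yields primitive vectors $(b,\mathbf a)$ with $b>0$ and $\mathbf q\cdot(b,\mathbf a)\notin\mathbb Z$. The corresponding points $\theta^*=\mathbf a/b$ are dense in $\mathbb R^h$.

Take such a point with $\omega=\mathbf q\cdot(1,\theta^*)>0$. If $b$ divides $\nu$, each element of $b^{-1}\mathbb Z$ equals $l+\theta^*\cdot\mathbf n$ for exactly $\nu^h/b$ pairs $(l,\mathbf n)$. Since $b\omega\notin\mathbb Z$, some open interval of length $\omega$ contains $\lfloor b\omega\rfloor+1>b\omega$ elements of $b^{-1}\mathbb Z$. So (5.1) fails for some $s$ and some large $\nu$, and it still fails for $\theta$ near $\theta^*$. ∎

Together, the two theorems determine all small critical lengths for the delay vectors they cover.

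**Corollary 5.4.** *Fix $\Lambda$ with $N\ge2$, and let $d,m,A,B$ vary. The values of $\varepsilon_*$ in $(0,\delta(\Lambda))$ are exactly:*

*(a) the elements of $\Lambda\cdot\mathbb Z^N$ in this interval, if $N=2$ or if $\Lambda$ lies in the residual set of Theorem 5.1;*

*(b) the elements of $\Lambda\cdot\mathbb Q^N$ in this interval, if $N\ge3$ and $\Lambda$ is Diophantine.*

*Proof.* For $\gamma\in\Gamma_\Lambda\cap(0,\delta(\Lambda))$, the matrix $(1,z^\gamma)^{\mathrm T}$ has $\omega=\gamma$. After multiplying it by a monomial, Lemma 3.1 shows that $\gamma$ is a critical length. The rest follows from Theorems 4.2 and 5.1. ∎

## 6 An exponential lower bound for two delays

For two fixed delays, the test of [15] involves $O(d^2)$ instants, and the minimal controllability time has coefficients $O(d)$. This section shows that no polynomial bounds of this kind hold for the critical length. Let $\varphi=(1+\sqrt5)/2$, and let $f_1=1$, $f_2=2$, and $f_{n+1}=f_n+f_{n-1}$, so that $f_n\ge\varphi^{n-1}$.

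**Theorem 6.1.** *Let $\Lambda=(1,\varphi)$ and $n\ge5$. There are integer matrices $A,B$, with $d\le1000n$, for which the following hold.*

*(a) One has $\frac12-\frac2{f_n}\le\varepsilon_*<\frac12$. Moreover, $\varepsilon_*=a_1+a_2\varphi$ with $a_1,a_2\in\mathbb Z$ and $|a_2|\ge f_n/24$.*

*(b) Every relation of width at most $\frac12$ involves more than $f_n/2-2$ instants.*

*Proof.* Let $b=10n$ and $K=(y^b,(1+y)^{2b})^{\mathrm T}$. By (3.1), $\alpha(K,\varphi)\le\frac12<\delta(\Lambda)$. Form (3.2) with $\xi=z_1$ and $y=z_2$, and clear negative powers. The result is a $3\times1$ matrix of degree at most $4b$ in each variable. Lemmas 3.1 and 3.3 give a system with $d=960n+27$ and $\varepsilon_*=\alpha(K,\varphi)$.

Let $(\psi_1,\psi_2)$ be a relation of $K$ carried by $X=X_{\varphi,I}$. The support $S$ of $\psi_2$ is nonempty, and
$$\sum_{j\in S}\binom{2b}{b+i-j}\psi_2(j)=0\qquad\text{for }i\in\mathbb Z\setminus X.\tag{6.1}$$
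For an interval of integers $J$, write $J^+=J+[\![-b,b]\!]$. We claim that some $J$ satisfies
$$\#(S\cap J)>\#(J^+\setminus X).\tag{6.2}$$

Suppose not. The $b$-neighborhood of any subset of $S$ is a disjoint union of intervals $J^+$, where the intervals $J$ cover that subset. Hall's marriage theorem therefore gives an injection $\iota:S\to\mathbb Z\setminus X$ with $|\iota(j)-j|\le b$. By rearranging its values, we may assume that $\iota$ is increasing.

By the lemma on nonintersecting paths [5, 9], the determinant of the rows $i\in\iota(S)$ of (6.1) counts the families of disjoint paths leading from $j$ to $\iota(j)+b$, $j\in S$, in $2b$ steps of size $0$ or $1$. The paths $t\mapsto\min(j+t,\iota(j)+b)$ form such a family. The determinant is thus positive, which forces $\psi_2=0$. This contradiction proves the claim.

The $f_i$ are denominators of convergents of $\varphi$. By the Denjoy–Koksma inequality [7, Chapter VI], any $f_i$ consecutive integers contain $|I|f_i$ points of $X$, up to an error of at most $2$. Every positive integer below $f_n$ is a sum of distinct numbers $f_i$ with $i<n$. Splitting $J$ into blocks therefore gives
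$$\#(X\cap J)\le\Big(|I|+\frac2{f_n}\Big)\#J+2n.\tag{6.3}$$

(a) If $|I|=\frac12-\frac2{f_n}$, then (6.3) gives $\#(S\cap J)\le\#J/2+2n$ and $\#(J^+\setminus X)\ge\#J/2+b-2n$ for all $J$. This contradicts (6.2), so $\varepsilon_*\ge\frac12-\frac2{f_n}$.

By Theorem 5.1(b), $\varepsilon_*=a_1+a_2\varphi$ with integers $a_1,a_2$. In particular $\varepsilon_*\ne\frac12$. So $\beta=1-2\varepsilon_*$ is an element of $\mathbb Z[\varphi]$ with $0<\beta\le4/f_n$. Its norm is a nonzero integer, so its conjugate satisfies $|\beta'|\ge f_n/4$. Since $f_n\ge8$,
$$2\sqrt5\,|a_2|=|\beta'-\beta|\ge\frac{3f_n}{16},$$
and hence $|a_2|\ge f_n/24$.

(b) Take a relation of the system of width at most $\frac12$, and restrict it to a coset of $\Gamma_\Lambda$ that meets its support. By Lemma 3.1 and the proof of Lemma 3.3, we obtain a relation of $K$ with no more terms, carried by some $X_{\varphi,I}$ with $|I|=\frac12$. Let $J$ satisfy (6.2). If $\#J\le f_n$, then (6.3) gives
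$$\#(S\cap J)\le\frac{\#J}2+2n+2\le\frac{\#J}2+\frac b2-2n-2\le\#(J^+\setminus X),$$
which is impossible. Hence $J$ contains $f_n$ consecutive integers, and $\#S>\#(J\setminus X)\ge f_n/2-2$. ∎
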